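# A short analysis of a push-relabel algorithm for sub-modular flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the push-relabel algorithm of Frasinaru and Olariu finds a feasible sub-modular flow, or a set showing that none exists, in $\mathcal O(n^5)$ steps. The digraph has $n$ vertices and no multiple arcs, the function is fully sub-modular, and computing an exchange capacity counts as one step. The proof rests on a chain of tight sets that no push can disturb.

**Keywords:** sub-modular flows, push-relabel algorithms, tight sets.

## 1 Introduction

Fujishige and Zhang ([7], [8]) brought the push-relabel method [9] to sub-modular problems and reached $\mathcal O(n^3)$ steps with a lexicographic rule. Frank and Miklós [5] showed that a strongly polynomial bound does not need that rule. Frasinaru and Olariu [6] obtained $\mathcal O(n^5)$ for a lowest level, breadth-first version, relying on [5] for the invariance of the level properties.

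We prove the theorem of [6] together with this invariance. The usual analysis attaches a tight set to each *vertex* and must follow how pushes change these sets. We attach one to each *level*, and then pushes change none of them. The same argument covers the arcs and the sub-modular function.

## 2 Sub-modular flows

Let $G=(V,A)$ be a digraph with $n$ vertices and no multiple arcs, and let $f\le g$ be real functions on $A$. Let $b:2^V\to\mathbb R$ be fully sub-modular, that is,
$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y),\quad\forall X,Y\subseteq V,$$
with $b(\varnothing)=b(V)=0$. Assuming $b(\varnothing)=0$ loses nothing: a negative value makes the problem infeasible, and a positive one can be lowered to $0$.

For $y\in\mathbb R^V$ write $y(Z)=\sum_{v\in Z}y(v)$. For $\mathbf x\in\mathbb R^A$, let $\delta^-_{\mathbf x}(Z)$ and $\delta^+_{\mathbf x}(Z)$ be the sums of $\mathbf x$ over the arcs entering and leaving $Z$. The net inflow $\Psi_{\mathbf x}=\delta^-_{\mathbf x}-\delta^+_{\mathbf x}$ satisfies $\Psi_{\mathbf x}(Z)=\sum_{v\in Z}\Psi_{\mathbf x}(v)$. We call $\mathbf x$ *feasible* if $f\le\mathbf x\le g$, and a *sub-modular flow* if $\Psi_{\mathbf x}(Z)\le b(Z)$ for all $Z$.

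**Theorem 2.1.** ([4]) *A feasible sub-modular flow exists exactly when*
$$\delta^-_f(Z)-\delta^+_g(Z)\le b(Z),\quad\forall Z\subseteq V.\tag{2.1}$$
*It can then be chosen integral if $f$, $g$ and $b$ are integral.*

Necessity holds because $\delta^-_f-\delta^+_g\le\Psi_{\mathbf x}$ for feasible $\mathbf x$. The rest will follow from Theorem 5.1.

The algorithm needs a starting point in the *base-polyhedron*
$$B(b)=\{m\in\mathbb R^V: m(V)=0,\ m(Z)\le b(Z)\ \ \forall Z\subseteq V\}.$$
The greedy vector [1] is one. List $V$ as $v_1,\dots,v_n$, and put $S_i=\{v_1,\dots,v_i\}$ and $m(v_i)=b(S_i)-b(S_{i-1})$. Then $m(V)=0$. For $v_i\in Z$, sub-modularity gives $m(v_i)\le b(Z\cap S_i)-b(Z\cap S_{i-1})$, and these inequalities add up to $m(Z)\le b(Z)$.

## 3 Preliminaries of the algorithm

The algorithm keeps a feasible $\mathbf x$, a vector $m\in B(b)$ and *levels* $\varphi:V\to\{0,1,2,\dots\}$. The *excess* of $v$ is $e(v)=\Psi_{\mathbf x}(v)-m(v)$, and $v$ is *active* ($\Psi$-larger in [6]) if $e(v)>0$.

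We define one *slack* for $b$ and one for each arc $a$:
$$\sigma_0(Z)=b(Z)-m(Z),\qquad
\sigma_a(Z)=\begin{cases}g(a)-\mathbf x(a)&\text{if $a$ leaves $Z$,}\\ \mathbf x(a)-f(a)&\text{if $a$ enters $Z$,}\\ 0&\text{otherwise.}\end{cases}$$
Adding them gives
$$\sigma_0(Z)+\sum_{a\in A}\sigma_a(Z)=b(Z)-\delta^-_f(Z)+\delta^+_g(Z)+e(Z).\tag{3.1}$$

Every slack $\sigma$ is non-negative and sub-modular, since $\sigma_a$ is the cut function of two opposite arcs with non-negative capacities. Call $Z$ *$\sigma$-tight* if $\sigma(Z)=0$. The sets $\varnothing$ and $V$ are $\sigma$-tight. So are the intersection and union of $\sigma$-tight sets $X$ and $Y$, because $\sigma(X\cap Y)+\sigma(X\cup Y)\le\sigma(X)+\sigma(Y)=0$.

For each integer $k$ put $V_k=\{v:\varphi(v)\ge k\}$. We maintain two properties.

**(L1)** Every vertex of positive level has non-negative excess.

**(L2)** For every slack $\sigma$ and every integer $k$ there is a $\sigma$-tight set $Z_k$ with
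$$V_{k+1}\subseteq Z_k\subseteq V_k.$$

The sets $Z_k$ depend on $\sigma$ and are never computed. The algorithm stops when

**(I)** no vertex is active, or

**(II)** some level $k\ge0$ is empty and an active vertex lies above it.

**Lemma 3.1.** *Assume (L1) and (L2). In case (I), $\mathbf x$ is a feasible sub-modular flow. In case (II), $V_k$ violates (2.1).*

*Proof.* In case (I), $\Psi_{\mathbf x}(Z)\le m(Z)\le b(Z)$ for all $Z$.

In case (II), $V_{k+1}=V_k$, so by (L2) this set is tight for every slack. It contains an active vertex and avoids level $0$, so $e(V_k)>0$ by (L1). Now (3.1) gives $\delta^-_f(V_k)-\delta^+_g(V_k)=b(V_k)+e(V_k)>b(V_k)$. □

## 4 The algorithm

Let $s\ne t$. A set *separates $s$ from $t$* if it contains $s$ and not $t$. The slacks that *link* $s$ and $t$ are $\sigma_0$ and, when these arcs exist, $\sigma_{st}$ and $\sigma_{ts}$. For such a slack put
$$\Delta_\sigma(s,t)=\min\{\sigma(Z): Z\text{ separates $s$ from $t$}\}.$$
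For $\sigma_{st}$ this is $g(st)-\mathbf x(st)$, and for $\sigma_{ts}$ it is $\mathbf x(ts)-f(ts)$. For $\sigma_0$ it is called the *exchange capacity*.

When $e(s)\ge 0$ and $\varphi(t)=\varphi(s)-1$, a *push* from $s$ to $t$ through $\sigma$ takes $\alpha=\min\{e(s),\Delta_\sigma(s,t)\}$ and

- adds $\alpha$ to $\mathbf x(st)$, if $\sigma=\sigma_{st}$;
- subtracts $\alpha$ from $\mathbf x(ts)$, if $\sigma=\sigma_{ts}$;
- adds $\alpha$ to $m(s)$ and subtracts it from $m(t)$, if $\sigma=\sigma_0$.

The effect is the same in all three cases. An excess of $\alpha$ moves from $s$ to $t$. The slack $\sigma$ falls by $\alpha$ on the sets separating $s$ from $t$ and rises by $\alpha$ on those separating $t$ from $s$. No other slack value changes. Thus all slacks stay non-negative, $\mathbf x$ stays feasible and $m$ stays in $B(b)$.

**Remark 4.1.** *(a) A tight set stays tight unless it separates $t$ from $s$, since its slack cannot rise otherwise.*

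*(b) If $s$ is still active after the push, then some $\sigma$-tight set separates $s$ from $t$, since $\alpha$ was $\Delta_\sigma(s,t)$.*

To *treat* an active vertex $s$, push once through each slack linking $s$ to each vertex one level below it, in any order. If $s$ is still active afterwards, *lift* it: increase $\varphi(s)$ by one.

**Algorithm 1**

```
take any feasible x and any m in B(b); set all levels to 0
while neither (I) nor (II) holds do                ▷ one wave
    Q ← a queue holding one active vertex r        ▷ the root
    repeat
        remove the first vertex s of Q and treat it
        append to Q the vertices that this treatment made active
    until Q is empty or s was lifted
end while
```

A vertex stays active while it waits in $Q$, because only its own treatment lowers its excess.

**Remark 4.2.** The algorithm of [6] is the case where the root has the lowest possible level and arcs are used before $\sigma_0$. There, pushes are repeated while one of positive amount is available. This amounts to our single pass: by Remark 4.1, a pair $(t,\sigma)$ that has been used can carry nothing more in the same treatment. We follow the rules as worded in [6, Section 4] and analysed in [6, Section 5]. The pseudo-code printed there must be read accordingly: pushing stops when $e(s)=0$, and the *visited* marks refer to the current wave.

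**Lemma 4.1.** *Properties (L1) and (L2) hold at the start and after any sequence of treatments.*

*Proof.* At the start (L1) is vacuous, and we take $Z_k=V$ for $k\le0$ and $Z_k=\varnothing$ for $k>0$. Property (L1) persists because a push makes no excess negative and only active vertices are lifted. For (L2), fix a slack $\sigma$.

Consider a push from $s$ to $t$. If $t\in Z_k$, then $\varphi(t)\ge k$, so $s\in V_{k+1}\subseteq Z_k$. By Remark 4.1(a), every $Z_k$ stays tight.

Consider the moment before $s$ is lifted from level $k$. For each $t$ on level $k-1$, some $\sigma$-tight set $X_t$ separates $s$ from $t$. If $\sigma$ links $s$ and $t$, Remark 4.1(b) provided this set, and by (a) the later pushes from $s$ kept it tight. Otherwise $\sigma$ belongs to an arc that misses $s$ or $t$, and we take $\{s\}$ or $V\setminus\{t\}$, respectively.

Intersect $Z_{k-1}$ with all the sets $X_t$. The result is a $\sigma$-tight set $X$ with $s\in X\subseteq V_k$. The lift adds $s$ to $V_{k+1}$ and changes no other $V_j$, so replacing $Z_k$ by $Z_k\cup X$ preserves (L2). □

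## 5 Complexity

A *step* is an elementary operation, an evaluation of $b$, or an evaluation of an exchange capacity. A push therefore has constant cost, as in [6], and a treatment takes $\mathcal O(n)$ steps.

**Lemma 5.1.** *A wave treats each vertex at most once, and none above its root. A wave without a lift reduces the number of active vertices.*

*Proof.* Treating $s$ appends only vertices one level below $s$. So, as in any breadth-first search, vertices leave $Q$ in non-increasing order of level. Hence a treated vertex receives no more excess during the wave. Unless it is lifted, which ends the wave, it stays inactive and is not queued again. If there is no lift, the root and all vertices made active are treated, so they all end inactive. □

**Theorem 5.1.** *Let $G$ have $n$ vertices and no multiple arcs, let $f\le g$, and let $b$ be fully sub-modular with $b(\varnothing)=b(V)=0$. For any choice of roots and any order of pushes within treatments, Algorithm 1 stops in $\mathcal O(n^5)$ steps, an exchange capacity counting as one step. It yields a feasible sub-modular flow or a set violating (2.1). If $f$, $g$, $b$ and the starting vectors are integral, so is the flow.*

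*Proof.* When a wave starts, (II) fails, so every level below the root is occupied and $\varphi(r)\le n-1$. By Lemma 5.1, no level ever exceeds $n$. The integer
$$P=n\sum_{v\in V}\varphi(v)-|\{v: v\text{ is active}\}|$$
therefore lies between $-n$ and $n^3$.

Every wave increases $P$. Without a lift this is Lemma 5.1. With a lift, the first term grows by $n$, while the number of active vertices grows by at most $n-1$. So there are at most $n^3+n$ waves. Each has at most $n$ treatments and costs $\mathcal O(n^2)$ steps, including the stopping tests and the search for a root of lowest level, if one is wanted.

The output is correct by Lemmas 4.1 and 3.1. For integral data every $\alpha$ is an integer. □

Starting from $\mathbf x=f$ and the greedy vector, this also completes the proof of Theorem 2.1.

**Remark 5.1.** The same argument gives the $\mathcal O(n^4)$ bound that [6] quotes from [5] for the highest level rule. Replace each wave by a pass through $V$ from the top level down, treating the active vertices met and stopping at the first lift. Levels stay at most $n$ as before, and a pass without a lift leaves no active vertex. So there are at most $n^2+1$ passes of $\mathcal O(n^2)$ steps.

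## 6 Conclusions

The main simplification is Lemma 4.1. The analysis of [5] and [6] keeps two conditions on arcs and a third on the smallest $\sigma_0$-tight set $T(u)$ containing each vertex $u$. A push from $s$ to $t$ can enlarge $T(u)$ for other vertices $u$. The standard argument shows that this requires $t\in T(u)$, shows by uncrossing that the new elements come from $T(s)$, and then compares the levels of four vertices. Its matroid form, by circuit elimination, is still used in [10, Lemma 3.5].

Property (L2) is equivalent to these three conditions, but its witnesses survive every push unchanged, and an empty level makes them the violating set. In the count, one potential replaces the phases, the forests and the three separate bounds on pushes in [6]. It also shows that the lowest level rule is not needed.

The operations, the stopping rules and the idea of Lemma 3.1 come from [5]. The waves and the idea of Lemma 5.1 come from [6]. Giving each term of a sum its own exchange capacities is standard ([11], [2]). The nearest relatives of (L2) that we know are the spans of upper level sets in Quanrud's matroid algorithm [12], which takes invariance from [5], and weight splitting ([3], [10]). What we add is the direct maintenance of the chain in (L2), for all slacks alike, and the shorter count.
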